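# Limits of Iterative Message Passing for Bipartite Maximum Weighted Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the maximum weighted perfect matching of $K_{n,n}$ is unique, the max-sum algorithm of Cheng, Neely and Chugg finds it within $U=3nw^*/\epsilon$ iterations, and that of Bayati, Shah and Sharma within $2nw^*/\epsilon$. Here $w^*$ is the largest absolute weight and $\epsilon$ is the gap to the second best matching. We show that the constants 3 and 2 are both optimal, and we find the optimal constants for every interval of weights. We then show that the bounds cannot be efficiently sharpened instance by instance. For integer weights written in binary and any fixed $\eta\in(0,1)$, it is PSPACE-hard to distinguish instances that need at least $U/100$ iterations from instances that need at most $U^\eta$. Finally, we construct matrices with entries in $\{-2,-1,0\}$ and a tied optimum on which the first algorithm oscillates with period $2^{\Omega(n)}$. All results concern synchronous, undamped updates started from zero messages.**

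## I. Introduction

Bipartite Maximum Weighted Matching (MWM) is one of the few problems for which message passing on a graph with many cycles is known to be exact. Bayati, Shah and Sharma [2] proved that max-product converges within about $2nw^*/\epsilon$ iterations if the optimum is unique. Cheng, Neely and Chugg [1] used a factor graph with one binary variable per edge and obtained the bound $3nw^*/\epsilon$. We call these the BSS and CNC algorithms.

The closest earlier lower bound is due to Holldack [3], who embedded a weighted Hamiltonian cycle in $K_{n,n}$ and showed that the BSS bound is tight up to a factor of four. Lower bounds for random weights appear in [4]. Upper bounds that depend on the dual linear program of the instance appear in [5], [6].

This leaves two ways in which the guarantee of [1] might be improved. The first is to lower its constant. We rule this out, and the same example closes the factor of four for BSS. The second is to replace the guarantee by an efficiently computable bound that follows the true convergence time of each instance. We show that, unless P = PSPACE, the convergence time cannot be approximated in polynomial time even within a factor $2^{|w|^{1-\eta}}$, where $|w|$ is the bit length of the input.

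Hardness of predicting an algorithm's behavior is known for the simplex method [7] and for value iteration [8]. Like those works, we make the algorithm carry out a computation. The obstacle here is that every edge carries messages in both directions. The same simulation shows that ties can cause oscillations of exponential period.

Section II fixes the model, and Section III determines the worst case. Section IV develops the simulation, which is applied to ties in Section V and to individual instances in Section VI. Section VII compares the two algorithms, and Section VIII concludes.

## II. Mathematical Model

Let $T=\{T_1,\dots,T_n\}$ and $B=\{B_1,\dots,B_n\}$ be the sides of a complete bipartite graph with real edge weights $w_{uv}=w_{vu}$. All matchings are perfect. When the MWM is unique we call it $X^*$, and $\epsilon$ is its lead over the second best matching. Let $w^*=\max|w_{uv}|$.

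Both algorithms use the messages

$$m^{0}_{u\to v}=0,\qquad m^{k+1}_{u\to v}=-\max_{v'\ne v}\{w_{uv'}+m^{k}_{v'\to u}\}.\tag{1}$$

This is the recursion derived in [1, Sec. III], whose printed initialization interchanges row and column. Our round counter $k$ agrees with [2] and is one ahead of [1]. The algorithms differ in their estimates:

- **CNC** selects the edge $tb$ if $M^k_{tb}=w_{tb}+m^k_{t\to b}+m^k_{b\to t}>0$.
- **BSS** assigns each $t\in T$ to the node $b$ that maximizes $w_{tb}+m^k_{b\to t}$.

A tie in BSS counts as an error, although none of our lower bounds relies on this convention. The *convergence time* $\tau$ of an algorithm is the least $k_0\ge0$ such that its estimate equals $X^*$ in every round $k\ge k_0$.

## III. Worst-Case Number of Iterations

Fix an interval $[\ell,h]$ of length $D=h-\ell>0$. Let $C=D+|h|$ for CNC and $C=D$ for BSS.

**Theorem 1:** Let $n\ge3$.

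(i) If all weights lie in $[\ell,h]$ and the MWM is unique, then $\tau\le nC/\epsilon+1$.

(ii) For every $0<\epsilon\le D$, there is a matrix with weights in $[\ell,h]$, a unique MWM and gap $\epsilon$ on which both algorithms have
$$\tau\ge (n-3)C/\epsilon-n-1.$$

For the interval $[-w^*,w^*]$, the two values of $C$ are $3w^*$ and $2w^*$. Letting $n$ and $w^*/\epsilon$ grow shows that neither published constant can be lowered.

To prove the theorem, put $y^k_{v\to u}=w_{uv}+m^k_{v\to u}$, so that

$$y^0_{v\to u}=w_{uv},\qquad y^{k+1}_{v\to u}=w_{uv}-\max_{u'\ne u}y^k_{u'\to v}.\tag{2}$$

Note that $M^k_{uv}=y^k_{u\to v}+y^k_{v\to u}-w_{uv}$. A walk is *alternating* if its edges are alternately in and out of $X^*$. For such a walk $W$, let $\Delta(W)$ be the weight of its edges in $X^*$ minus the weight of its other edges, counted with multiplicity.

Part (i) is the argument of [2], with the two ends of the interval tracked separately. For each $v\to u$ and $k$, there is an alternating walk $e_0=uv,e_1,\dots,e_k$, continuing beyond $v$, such that $y^k_{v\to u}\ge\sum_j(-1)^jw(e_j)$ if $e_0\in X^*$, with the reverse inequality if $e_0\notin X^*$. This follows from (2) by induction. In the first case take $e_1$ to attain the maximum, and in the second take the edge of $X^*$ at $v$.

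Joining two such walks shows that an error in round $k$ yields an alternating walk $W$ with $\Delta(W)\le0$. It has $2k+1$ edges for CNC and $2k+2$ edges for BSS. At least $k$ of them lie outside $X^*$.

Suppose first that both end edges of $W$ are in $X^*$. Close $W$ by the edge joining its ends, counted with a minus sign. The closed walk splits into simple alternating cycles, together with possibly one edge of $X^*$ traversed back and forth, which contributes zero. Each cycle contributes at least $\epsilon$ and has at most $n$ edges outside $X^*$. Hence $\Delta(W)\ge k\epsilon/n+\ell$.

If one or both end edges are outside $X^*$, first append the missing edges of $X^*$. This gives the lower bounds $k\epsilon/n+\ell-h$ and $k\epsilon/n+\ell-2h$, respectively. For BSS exactly one edge is appended, and for CNC none or two. Since $\max\{-\ell,2h-\ell\}=D+|h|$, an error implies $k\le nC/\epsilon$. This proves (i).

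For part (ii), let
$$\theta=\frac{D-\epsilon}{n+1},\qquad c=D-\theta=n\theta+\epsilon .$$
Assign weights as follows:

- the *diagonal* edges $T_iB_i$ have weight $h-\theta$;
- the *skew* edges $T_{i+1}B_i$, $i<n$, have weight $h$;
- one further skew edge, the *corner* $T_1B_n$, has weight $h-c$;
- all other edges have weight $\ell$.

The diagonal and skew edges form a Hamiltonian cycle. The diagonal matching has weight $nh-n\theta$. Every other matching uses the corner or an edge off the cycle, so its weight is at most $nh-c$, with equality for the skew matching. Thus $X^*$ is the diagonal and the gap is $\epsilon$.

Holldack's cycle [3] also has one exceptional edge, and he makes the edges off the cycle much lighter than all edges on it. Our cycle uses almost the whole interval, so we need an exact comparison.

**Lemma 1:** In every round $k$:

(a) if $e_0=uv$ is on the cycle and $e_1,e_2,\dots$ continue along the cycle beyond $v$, then $y^k_{v\to u}=\sum_{j=0}^k(-1)^jw(e_j)$;

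(b) a value $y^k_{v\to u}$ on an edge off the cycle is at most each of the two values entering $u$ along the cycle.

Both statements hold for $k=0$. By (2), statements (a) and (b) in round $k-1$ give (a) in round $k$.

For (b), let $uv$ be off the cycle. Let $e_0,\dots,e_k$ be the walk that gives one of the two cycle values $Y$ entering $u$. Let $f_1,\dots,f_k$ be the walk along the cycle from $v$ whose first edge has the same type, diagonal or skew, as $e_1$. By (2),
$$y^k_{v\to u}-Y\le \ell-w(e_0)+\sum_{j=1}^k(-1)^j\big(w(f_j)-w(e_j)\big).$$
The edges $e_j$ and $f_j$ have equal weights unless one of them is the corner. Any $s$ consecutive skew edges contain between $\lfloor s/n\rfloor$ and $\lceil s/n\rceil$ corners.

If $e_0$ is diagonal, the two walks have equally many skew edges, so their corner counts differ by at most one. The right side is then at most $\ell-(h-\theta)+c=0$.

If $e_0$ is skew, the skew edges occupy the even positions. The $e$-walk has $s+1$ of them and the $f$-walk has $s$, for some $s$. Since $\lceil(s+1)/n\rceil=\lfloor s/n\rfloor+1$, the $e$-walk has at most one extra corner. The right side is then at most $\ell-h+c\le0$. Lemma 1 is proved.

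By Lemma 1, a walk $W$ along the cycle with $\Delta(W)<0$ causes an error in round $k$:

- if $W$ has $2k+1$ edges, CNC errs on its middle edge;
- if $W$ has $2k+2$ edges and its middle node is in $T$, BSS errs at that node.

For an integer $J\ge1$, let $W_0$ consist of $J$ full turns starting with the corner, with that first edge deleted. It has $2Jn-1$ edges, and both end edges are diagonal. Delete one end edge to get $W_1$, and both to get $W_2$. The two choices of $W_1$ have adjacent middle nodes, so we may take its middle node in $T$. A full turn contributes $\epsilon$, and therefore
$$\begin{aligned}\Delta(W_0)&=J\epsilon-D+h+\theta,\\ \Delta(W_1)&=J\epsilon-D+2\theta,\\ \Delta(W_2)&=J\epsilon-D-h+3\theta.\end{aligned}$$

Each algorithm thus errs in a round $k\ge Jn-2$ whenever $J\epsilon<C-3\theta$. Take $J=\lceil (C-3\theta)/\epsilon\rceil-1$. Since $n\theta\le C$,
$$\tau\ge Jn-1\ge (n-3)C/\epsilon-n-1.$$
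If $J\le0$, the first inequality holds trivially. Theorem 1 is proved.

## IV. Max-Sum Updates as Boolean Gates

We first change variables, in the spirit of the dual analyses [5], [6]. Give each node a *potential* $q_u$, and define the *slack* $r_{tb}$ by
$$w_{tb}=q_t-q_b-r_{tb}\qquad(t\in T,\ b\in B).$$
Put $z^k_{t\to b}=q_t+m^k_{t\to b}$ and $z^k_{b\to t}=q_b-m^k_{b\to t}$. Then (1) becomes $z^0_{u\to v}=q_u$ and

$$z^{k+1}_{t\to b}=\min_{\tilde b\ne b}\{z^k_{\tilde b\to t}+r_{t\tilde b}\},\qquad z^{k+1}_{b\to t}=\max_{\tilde t\ne t}\{z^k_{\tilde t\to b}-r_{\tilde tb}\}.\tag{3}$$

In these variables $M^k_{tb}=z^k_{t\to b}-z^k_{b\to t}-r_{tb}$, and BSS assigns $t$ to the minimizer of $z^k_{b\to t}+r_{tb}$. With zero slacks and values in $\{0,1\}$, a node of $T$ sends on each edge the AND of its other inputs, and a node of $B$ sends their OR.

A *network* consists of Boolean variables $x_i$, initial values $x_i(0)$, and a list of *terms* $\sigma=(I,i)$. A term reads a set $I$ of at least two variables and writes variable $i$. The state evolves by
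$$x_i(a+1)=\bigvee_{(I,i)}\ \bigwedge_{j\in I}x_j(a).$$
A network may have an *output* variable $o$, whose update also includes $x_o(a)$ in the disjunction. It *accepts* if $x_o(a)=1$ for some $a$.

We assume that every variable is both read and written by some term. To arrange this, add two variables $\mu,\nu$ with initial value 0, the term $(\{\mu,\nu\},\mu)$, and the terms $(\{\mu,i\},i)$ for all $i\ne\mu$. These terms are never true.

From a network we build a bipartite graph $H$ of minimum degree at least two:

- Each variable has a node $b_i\in B$, with potential $x_i(0)$. All other nodes have potential 0.
- Each term $\sigma=(I,i)$ has a node $t_\sigma\in T$. It is joined to every $b_j$, $j\in I$, by a *reading edge*, and to $b_i$ by a new path of five edges.
- If there is an output, a new cycle of six edges passes through $b_o$. Its node opposite to $b_o$ is called $t^*\in T$.

Let $\zeta^k$ be the solution of (3) on $H$ alone, with zero slacks.

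**Lemma 2:** The values $\zeta$ have the following properties.

(a) The node $t_\sigma$ sends 1 into its path exactly in those rounds $6a+1$ for which $\sigma$ is true at $x(a)$. In these rounds the opposite message on the same edge is 0.

(b) Both neighbors of $t^*$ send it $x_o(a)$ in round $6a+2$, and send it 0 in all rounds $k\not\equiv2\pmod 6$.

We prove this together with the following invariant: in round $6a$ only variable nodes can send a 1, and $b_i$ sends $x_i(a)$ on its reading edges and, if $i=o$, on both edges of the six-cycle. The invariant holds for $a=0$. Assume it for $a$. Nodes of degree two simply pass each value on.

In round $6a+1$, the node $t_\sigma$ sends the value of its term into its path. It sends 0 on its reading edges, because its input from the path is 0. The term's value is sent to $b_i$ in round $6a+5$.

A value sent backward along the path by $b_i$ in round $6a$ is sent to $t_\sigma$ in round $6a+4$. At that time all reading edges carry 0. There are at least two of them, so every output of $t_\sigma$ in the next round is 0, and the backward value disappears.

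The two copies of $x_o(a)$ on the six-cycle are sent to $t^*$ in round $6a+2$ and back to $b_o$ in round $6a+5$.

Consequently, variable nodes are sent only zeros in rounds $6a,\dots,6a+4$, and in round $6a+5$ no other node is sent a 1. In round $6a+6$, the node $b_i$ sends $x_i(a+1)$ on its reading edges. The node $b_o$ also sends $x_o(a+1)$ on each edge of the six-cycle, because the other such edge supplies $x_o(a)$. This restores the invariant and proves Lemma 2.

## V. Integer Weights with Ties

In [1, Sec. V], ties are removed by a perturbation that can make $\epsilon$ exponentially small. One might instead run the unperturbed algorithm until it repeats and then inspect one period. Disjoint cycles, as used in [3], give periods that are least common multiples of cycle lengths, and hence at most $e^{O(\sqrt{n\log n})}$ [9]. Much longer periods are possible.

**Theorem 2:** For every $p\ge2$ and $n=12p+2$, there is an $n\times n$ matrix with entries in $\{-2,-1,0\}$ on which the CNC estimates are eventually periodic, with least period at least $6(2^p-1)$.

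To see this, let $\xi$ be a primitive element of $\mathrm{GF}(2^p)$, and consider multiplication by $\xi$ in the basis $1,\xi,\dots,\xi^{p-1}$. For $i\ge1$, the new coordinate $i$ is a nonconstant function of the old coordinates $i-1$ and $p-1$. The new coordinate 0 equals the old coordinate $p-1$, and we regard it as a function of coordinates 0 and $p-1$.

Represent each coordinate by two variables, one for its value and one for its complement. For each new coordinate use four terms, one for each assignment to its two arguments. Started from the field element 1, this network has period $2^p-1$. It has $2p$ variables, each both read and written, and $4p$ terms.

Its graph $H$ has $12p$ nodes in $T$ and $10p$ in $B$. Balance the sides by adding a disjoint $K_{2,2p+2}$ with zero potentials, which sends only zeros. Give slack 0 to the edges of the resulting graph and slack 1 to all other pairs. The weights then lie in $\{-2,-1,0\}$.

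Every node has at least two edges of slack 0, so every minimum and maximum in (3) includes one. If all messages lie in $\{0,1\}$, an edge of slack 1 contributes at least 1 to a minimum and at most 0 to a maximum, and so has no effect. By induction all messages lie in $\{0,1\}$, and $z=\zeta$ on $H$. In particular, the run is eventually periodic.

By Lemma 2(a), CNC selects the first edge of the path of $\sigma$ exactly in those rounds $6a+1$ for which $\sigma$ is true. In each round $6a+1$ exactly $p$ terms are true, and they determine $x(a)$. Any eventual period is therefore a multiple of $6(2^p-1)$. Theorem 2 is proved.

## VI. Bounds for Individual Instances

Write $U=3nw^*/\epsilon$, and let $|w|$ be the bit length of the matrix $w$.

**Theorem 3:** Fix $0<\eta<1$, and consider integer matrices, written in binary, whose MWM is unique.

(i) It is PSPACE-hard to distinguish matrices on which both algorithms have $\tau\ge U/100$ from matrices on which both have $\tau\le U^\eta$.

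(ii) For either algorithm, it is PSPACE-hard to approximate $\tau$ within a factor $2^{|w|^{1-\eta}}$.

We reduce from network acceptance, which is PSPACE-hard by the standard encoding of a space-bounded Turing machine. Attach the machine's state to the symbol under the head, and use one variable for each pair of a cell and a symbol. For each cell and each assignment of symbols to it and its neighbors, one term writes the cell's next symbol. The output is written by terms that read an accepting symbol together with any symbol in an adjacent cell.

The construction uses a long cycle whose two matchings nearly tie. Left alone, this cycle is decided at once. If the network accepts, it releases a pulse onto the cycle, and the pulse takes a constant fraction of $U$ rounds to decay. Two auxiliary blocks sustain the simulation for a while and then disconnect it from the cycle.

### A. The matrix

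Let the network have $p$ variables. If it accepts, it does so by step $2^p$. Let $H$ be its graph, and set
$$N=3\cdot2^p+2,\qquad \delta=1/N,\qquad L=3(|V(H)|+4),\qquad \gamma=1/G,$$
where $G$ is a positive multiple of $2LN$, to be chosen later.

Add nodes $g_1,g_2,d_1,\dots,d_L\in T$ and $f_1,f_2\in B$. Then give every node $u$, including each node of $H$, a new partner $u'$ on the opposite side. Thus $n=4L/3$. The nodes of $H$ keep their potentials, and the other nodes form three groups:

- The *high block* has potential 2. It consists of $g_1,g_2,g_1',g_2'$ and the partners of the $T$-nodes of $H$.
- The *low block* has potential $-2$. It consists of $f_1,f_2,f_1',f_2'$ and the partners of the $B$-nodes of $H$.
- The *ring* has potential 0. It consists of all $d_i,d_i'$, indexed modulo $L$.

The slacks are as follows.

| Edges | Slack |
|---|---|
| all $uu'$ and all edges of $H$ | $0$ |
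| other edges inside the high block or inside the low block | $\delta$ |
| $d_{i+1}d_i'$ | $\gamma$ |
| $t^*d_1'$ | $1/2$ |
| all remaining edges | $4$ |

The weight of a matching is a constant minus its total slack, so $X^*=\{uu'\}$ is optimal.

Form a digraph whose vertices are the edges of $X^*$, each named by its unprimed end. The arc from $tb$ to a different edge $\tilde t\tilde b$ has length $r_{\tilde tb}$. The arcs of length less than 4 are:

- $f_1\leftrightarrow f_2$ and $f_j\to b$ for $b\in B\cap V(H)$, of length $\delta$;
- $b\to t$ for $tb\in E(H)$, of length 0;
- $t\to g_j$ for $t\in T\cap V(H)$, and $g_1\leftrightarrow g_2$, of length $\delta$;
- $d_i\to d_{i+1}$, of length $\gamma$, and $d_1\to t^*$, of length $1/2$.

These arcs form three simple cycles, of lengths $2\delta$, $2\delta$ and $L\gamma<2\delta$. Hence the MWM is unique and $\epsilon=L/G$. Also $w^*=8$, so $U=32G$. Multiplying all weights by $G$ makes them integers and changes neither $U$ nor any estimate.

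### B. Message bounds

For a vertex $u=tb$ of the digraph, put $\alpha^k_u=z^k_{t\to b}$ and $\beta^k_u=z^k_{b\to t}$. By (3),

$$z^{k+1}_{b\to\tilde t}\ge\alpha^k_u\quad(\tilde t\ne t),\qquad z^{k+1}_{t\to\tilde b}\le\beta^k_u\quad(\tilde b\ne b).\tag{4}$$

Writing $\mathrm{len}$ for arc length, we obtain

$$\alpha^{k+2}_v\ge\min_{u\ne v}\{\alpha^k_u+\mathrm{len}(u,v)\},\qquad \beta^{k+2}_u\le\max_{v\ne u}\{\beta^k_v-\mathrm{len}(u,v)\}.\tag{5}$$

Potentials lie in $[-2,2]$ and slacks are nonnegative. Thus $\alpha\ge-2$ and $\beta\le2$ in rounds 0 and 1, and hence in all rounds. By (4), *an edge of slack 4 always contributes at least $2$ to a minimum in (3), and at most $-2$ to a maximum.*

**Lemma 3:** In every round $k$:

(a) each $B$-node of the high block sends only values at least $2-\delta\lceil k/2\rceil$;

(b) each $T$-node of the low block sends only values at most $-2+\delta\lceil k/2\rceil$;

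(c) if $k\ge4N$, then $\beta^k_{t^*}\le0$.

We prove (a) by induction, together with the claim that $g_1$ and $g_2$ send only values at least $2-\delta\lfloor k/2\rfloor$. Every maximum at a $B$-node of the block includes an input from $g_1$ or $g_2$, with slack at most $\delta$. Every input of $g_j$ comes from the block or has slack 4. These two facts give the induction step. Part (b) is symmetric.

For (c), a walk from $t^*$ in the digraph either uses an arc of length 4 or uses only arcs of length $\delta$. If it has at least $2N$ arcs, its length is at least 2, so (5) gives (c). Lemma 3 is proved.

Next we determine the signal $\lambda^k=z^k_{t^*\to d_1'}$ that is offered to the ring.

**Lemma 4:** We have $\lambda^k\le0$ unless the network accepts and $k\equiv3\pmod6$. If it first accepts at step $a$, then $\lambda^{6a+3}\ge1$.

We claim that $z^k\le\zeta^k$ on the edges of $H$ for $k\le4N$. The two agree in round 0. At a $T$-node, additional inputs can only lower a minimum. At a $B$-node, the additional inputs come from its partner or have slack 4, so by Lemma 3(b) they contribute at most 0. The claim follows by induction.

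For $k\le4N$, the value $\lambda^{k+1}$ is therefore at most the value of $\zeta^k$ entering $t^*$, which is given by Lemma 2(b). For $k\ge4N$, we have $\lambda^{k+1}\le\beta^k_{t^*}\le0$. Since $\lambda^0=0$, the first statement follows.

Now let $a\le2^p$ be the first accepting step. We claim that, for $k\le6a+2$, every directed edge of $H$ with $\zeta^k=1$ has $z^k\ge1$. This holds in round 0, and the induction step at a $B$-node is immediate. At a $T$-node other than $t^*$, the additional inputs contribute at least 1, by Lemma 3(a) and $6a+2\le2N$. The node $t^*$ sends no 1 under $\zeta$ in these rounds. This proves the claim.

In round $6a+2$, every input of $t^*$ other than the one from $d_1'$ therefore contributes at least 1. Hence $\lambda^{6a+3}\ge1$, and Lemma 4 is proved.

### C. The two cases

**Lemma 5:** If the network does not accept, both algorithms have $\tau\le4N+5$.

Let $k\ge4N+4$, and consider a walk of $\lfloor k/2\rfloor$ arcs that starts outside the ring. If it uses no arc of length 4, then at most one of its arcs has length 0 and the others have length $\delta$. In either case its length exceeds 2. By (5), $\beta^k_u<0$ for every $u$ outside the ring.

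A walk starting in the ring has positive length, and $\alpha^0_{d_i},\alpha^1_{d_i}\ge0$. Together with the previous paragraph, (5) gives $\alpha^k_v>0$ for every $v$.

On the ring, $\beta^0_{d_i}=0$. In each later round, $\beta_{d_i}$ is the maximum of the message from $d_{i+1}$ minus $\gamma$, terms that are at most $-2$, and, if $i=1$, the term $\lambda-1/2$. Here $\lambda\le0$ in all rounds. By (4) and induction, $\beta_{d_i}<0$ from round 1 on.

Thus all $\alpha$ are positive and all $\beta$ are negative from round $4N+4$ on. By (4), one round later we also have $z_{b\to t}>0>z_{t\to b}$ on every edge outside $X^*$. Both estimates then equal $X^*$, which proves Lemma 5.

**Lemma 6:** If the network accepts, both algorithms have $\tau\ge G/2-6$.

Let $a$ be the first accepting step and put $k_0=6a+4\le G/2$. Lemma 4 gives $\beta^{k_0}_{d_1}\ge1/2$. The only edges of slack less than 4 at $d_i$ go to $d_i'$ and $d_{i-1}'$. Hence $\beta^{k+2}_{d_{i-1}}\ge\min\{\beta^k_{d_i},2\}-\gamma$, and so

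$$\beta^{k_0+2j}_{d_{1-j}}\ge\tfrac12-j\gamma\qquad(j\ge0).\tag{6}$$

In the other direction around the ring, (3) and Lemma 4 give
$$\alpha^{k+2}_{d_{i+1}}\le z^{k+1}_{d_i'\to d_{i+1}}+\gamma,\qquad z^{k+1}_{d_i'\to d_{i+1}}\le\max\{\alpha^k_{d_i},0\},$$
where the second inequality holds unless $i\equiv1\pmod L$ and $k\equiv3\pmod6$.

Since $3\mid L$, the residue of $k-2i$ modulo 6 is well defined. It is preserved by $(k,i)\mapsto(k+2,i+1)$, and it equals 1 in the exceptional case. Starting from $\alpha^0_{d_i}=0$ and $\alpha^1_{d_i}\le\gamma$, we conclude that

$$\max\{\alpha^k_{d_i},\ z^{k+1}_{d_i'\to d_{i+1}}\}\le\gamma\lceil k/2\rceil\quad\text{if }k-2i\not\equiv1\pmod6.\tag{7}$$

Take any $k\equiv4\pmod6$ with $k_0\le k\le G/2$. Write $k=k_0+2j$ and $i=1-j$, so that $i\equiv1\pmod3$. Applying (7) to $(k,i)$ and $(k-1,i-1)$ gives
$$\alpha^k_{d_i}\le\gamma k/2,\qquad z^k_{d_{i-1}'\to d_i}+\gamma\le\gamma k/2+\gamma .$$
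On the other hand, $j\le k/2-2$ and $\gamma k\le1/2$, so (6) gives $\beta^k_{d_i}\ge\gamma k/2+2\gamma$.

In round $k$, CNC therefore rejects the edge $d_id_i'\in X^*$, and BSS strictly prefers $d_{i-1}'$ to $d_i'$ at $d_i$. Taking the largest such $k$ proves Lemma 6.

We can now finish the proof of Theorem 3. Choose a constant integer $\kappa\ge2$ with $(\kappa+2)(1-\eta)<\kappa$, and let $G=2LN\cdot2^{n^\kappa}$. The integer matrix is computable in polynomial time, and $|w|=O(n^{\kappa+2})$. By padding the network, we may assume that $n$ is large.

If the network accepts, then $\tau\ge G/2-6\ge U/100$. Otherwise $\tau\le4N+5\le U^\eta$, since $p\le n$. This proves (i). The ratio of $G/2-6$ to $4N+5$ is at least $2^{n^\kappa}$, which exceeds the square of $2^{|w|^{1-\eta}}$. This proves (ii).

## VII. Comparison of the Two Algorithms

Although the algorithms exchange the same messages, their worst cases differ. Theorem 1 gives the following leading terms as $n$ and $w^*/\epsilon$ grow.

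| Weights | CNC | BSS |
|---|---|---|
| $[-w^*,w^*]$ | $3nw^*/\epsilon$ | $2nw^*/\epsilon$ |
| $[0,w^*]$ | $2nw^*/\epsilon$ | $nw^*/\epsilon$ |
| $[-w^*,0]$ | $nw^*/\epsilon$ | $nw^*/\epsilon$ |

The CNC decision is governed by walks with an odd number of edges, so it is affected when a constant is added to all weights. The BSS decision is not. Subtracting the largest weight before running CNC makes $h=0$ and removes the difference. For nonnegative weights, such as queue backlogs, this halves the leading term of the worst case.

## VIII. Conclusion and Discussion

The constant in the bound $U=3nw^*/\epsilon$ of [1] is optimal. Moreover, let $\Phi(w)$ be any polynomial-time computable upper bound on the convergence time. Unless P = PSPACE, Theorem 3 gives, for each $\eta\in(0,1)$, infinitely many matrices with $\tau\le U^\eta$ and yet $\Phi\ge U/100$. The large integers in that theorem are needed, since for polynomially bounded integer weights $\tau$ can be found by running the algorithm.

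Two quantitative questions remain. Theorem 1 places the coefficient of $C/\epsilon$ between $n-3$ and $n$, but does not determine it for fixed $n$. We also do not know whether the constant $1/100$ in Theorem 3 can be brought arbitrarily close to 1 for CNC.
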